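# Merging Equal Factor Levels Without Correcting for Their Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delete or merge regressors (DMR) algorithm of Maj-Kańska, Pokarowski and Prochenka clusters the levels of a factor using squared t-statistics as dissimilarities. We ask how high the dendrogram can be when the levels have equal effects. For single linkage we prove a bound that depends neither on the number of levels nor on the design. The last cutting height exceeds the squared critical value of one t-test of level $\alpha$ with probability at most $5\alpha$. The sharp bound $\alpha$ holds once the level is below, and the number of residual degrees of freedom above, absolute constants. For every other linkage covered by the consistency theorem for DMR, the height grows logarithmically with the number of levels, even in a balanced design. As a consequence, single linkage recovers the true model in every full rank design under a signal condition whose constant is minimax optimal when the true groups are few.

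## 1. Introduction

Merging levels of a factor starts from comparing them in pairs. The number of pairs grows quickly, so it is customary to raise the critical value with the number of levels. The comparisons are also not transitive, so they do not define a partition.

For example, the Munich rent data analysed by Maj-Kańska et al. (2015) contain a factor with 25 levels, which gives 300 correlated t-statistics. A Bonferroni correction at the 5% level moves the normal critical value from 1.96 to about 3.8. The DMR algorithm proposed in that article restores transitivity by clustering the levels hierarchically, with the squared t-statistics as dissimilarities. Its cutting heights serve only to order the merges.

In this work we ask what the heights themselves mean. **If some levels have equal effects, at what height are they all merged?** For single linkage we show that they are merged about as early as two levels would be. With known error variance, the critical value 2.35 keeps any set of equal levels together with probability above 95%, whatever their number, their sample sizes and the other regressors.

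Splitting ordered means wherever two neighbours differ significantly is the first step of the procedure of Tukey (1949). For independent means with a common variance this gap test is single linkage. In that case the largest gap tends to zero as the number of means grows (Deheuvels, 1985). In a general design each pair has its own standard error, and the theory of spacings does not apply.

The closest results come from rank verification, developed by Gutmann and Maymin (1987), Hung and Fithian (2019) and Goldwasser et al. (2025). Sood (2025) treats an arbitrary known covariance and a rank $j$ fixed in advance. He shows that if unadjusted tests separate the $j$ largest estimates from all the others, then one may conclude, at level $\alpha$, that they come from the $j$ largest means. A dendrogram of $m$ levels may split at any rank, so for our question this gives the bound $(m-1)\alpha$. We remove the factor $m-1$.

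Recovery of partitions has been studied by Bondell and Reich (2009), Stokell et al. (2021), Nowakowski et al. (2021, 2022) and Behdin et al. (2026). In particular, Nowakowski et al. (2021) merge neighbouring Group Lasso estimates whose difference is below a threshold, which is chosen to dominate all estimation errors at once. This literature gives the optimal order of the required signal, with constants that are unspecified or not sharp. For Gaussian errors and fewer parameters than observations, our bound gives the sharp constant without assumptions on the design beyond full rank.

Section 2 fixes the notation and Section 3 describes the algorithm. The results are stated in Section 4 and illustrated in Section 5. The proofs are collected in the Appendix.

## 2. Feasible models and cutting heights

### 2.1. Definitions

We use the setting of Maj-Kańska et al. (2015). Let
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),$$
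where $X$ is a fixed $n\times p$ matrix of rank $p<n$. Its columns encode an intercept, continuous regressors and factors. The reference level of each factor has effect zero.

An *elementary constraint* $v^T\beta=0$ either deletes a continuous regressor or equates the effects of two levels of one factor. A *feasible model* is a linear space defined by such constraints. The smallest feasible model containing $\beta^*$ is denoted by $T$. It divides the levels of each factor into *true groups*. Three numbers describe the difficulty of finding $T$:

1. $g$ is the number of true groups with at least two levels plus the number of continuous regressors with zero coefficient.
2. $N$ is the number of false elementary constraints, so $N\le p^2$.
3. $\Delta$ is the minimum of $(v^T\beta^*)^2/v^T(X^TX)^{-1}v$ over the false elementary constraints.

If $g$ or $N$ is zero we replace it by 1, and an empty minimum is $\infty$.

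Let $\nu=n-p$ and $S=\widehat\sigma/\sigma$, where $\widehat\sigma^2$ is the usual variance estimator in the full model. The case of known $\sigma$ is included as $\nu=\infty$, $S=1$. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The level of one two-sided t-test with critical value $\tau$ is
$$\alpha_\nu(\tau)=\mathbb P(|t_\nu|>\tau),\qquad \alpha(\tau):=\alpha_\infty(\tau)=2\bar\Phi(\tau).$$

**Example 1.** Take a balanced factor with $m$ levels and no effect. Add one continuous regressor that has a nonzero coefficient and is orthogonal to the level indicators. Then $p=m+1$, while $g=N=1$.

### 2.2. Linkages

Let $t_{ij}$ be the full model t-statistic for the difference between levels $i$ and $j$ of a factor. Agglomerative clustering starts from $d(\{i\},\{j\})=t_{ij}^2$ and repeatedly merges two clusters of smallest dissimilarity. That dissimilarity is the *cutting height* of the merge. The consistency theorem for DMR allows every update of the form
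$$d(A\cup B,C)=b\min\{d(A,C),d(B,C)\}+(1-b)\max\{d(A,C),d(B,C)\},\qquad 0\le b\le1. \tag{1}$$
The default is complete linkage, $b=0$.

Single linkage is $b=1$. Its clusters at height $\tau^2$ are the connected components of the graph with edges $\{i,j\}$ such that $|t_{ij}|\le\tau$ (see Gower and Ross, 1969).

For a set $C$ of levels of one factor, let $H_C$ be the last cutting height of single linkage applied to $C$. Further levels can only add paths to the graph. Hence in the dendrogram of the whole factor, $C$ lies in one cluster at height $H_C$ or earlier.

## 3. DMR algorithm with a fixed cutting height

We keep the first three steps of DMR, using single linkage. Instead of minimizing an information criterion, we stop at a given height.

> **Algorithm 1.** Input: $y$, $X$ and a height $r>0$.
>
> 1. **Computation of t-statistics.** Fit the full model and compute the squared t-statistic of each elementary constraint.
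> 2. **Clustering.** Apply single linkage to each factor. The height assigned to a continuous regressor is its squared t-statistic.
> 3. **Sorting.** Impose the merges and deletions in increasing order of height. We call the resulting nested family of models the *path*.
> 4. **Cutting.** Stop after the last height not exceeding $r$.
>
> Output: the model $\widehat T(r)$ reached in step 4.

The path does not depend on $\widehat\sigma$, which rescales all heights by the same factor.

## 4. Properties of the algorithm

### 4.1. The height of a set of equal levels

Define
$$K(\tau)=\Big(2+\frac{\sqrt{2\pi}}{\tau}\Big)\frac{\phi(\tau)}{\tau\bar\Phi(\tau)}-1 . \tag{2}$$
This function decreases to 1 as $\tau\to\infty$.

**Theorem 1.** *Let $X$ be of full rank and let $C$ be a set of $m\ge2$ levels of one factor with equal true effects.*

*(a) For all $\tau>0$ and $1\le\nu\le\infty$,*
$$\mathbb P(H_C>\tau^2)\le5\,\alpha_\nu(\tau).$$
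*For $\nu=\infty$ the factor 5 can be replaced by $K(\tau)$.*

*(b) There are absolute constants $\tau_*$ and $\nu_*$ such that, for $\tau\ge\tau_*$ and $\nu_*\le\nu\le\infty$,*
$$\mathbb P(H_C>\tau^2)\le\alpha_\nu(\tau),$$
*with equality if and only if $m=2$.*

Thus at small levels the least favourable case, among all designs and all numbers of levels, is the comparison of two levels.

Some restriction on $\tau$ in (b) is necessary. If $m\ge3$, the event $H_C\le\tau^2$ forces two linearly independent t-statistics to lie in $[-\tau,\tau]$. Its probability is therefore $O(\tau^2)$ as $\tau\to0$, whereas $1-\alpha_\nu(\tau)$ is of order $\tau$.

Summing over the true groups and the irrelevant continuous regressors gives
$$\mathbb P\big(\widehat T(\tau^2)\not\subseteq T\big)\le5g\,\alpha_\nu(\tau),$$
and the 5 can be dropped in the range of (b). The same bound holds for the expectation of $FDR^*=1-\dim(T\cap\widehat T)/\dim\widehat T$, the error measure of Maj-Kańska et al. (2015), because it vanishes when $\widehat T\subseteq T$. The factor $g$ is needed: for $g$ independent, widely separated pairs of levels and known $\sigma$, the probability approaches $1-(1-\alpha(\tau))^g$.

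### 4.2. Other linkages

No other member of the family (1) has a bound of this kind.

**Theorem 2.** *For each $0\le b<1$ there is $c_b>0$ with the following property. If all differences between the estimated effects of a factor have the same variance, then almost surely its last cutting height under (1) is at least $c_b\max_{i,j}t_{ij}^2$. If moreover the factor has $m$ levels and no effect, this height is at least $(4c_b+o_P(1))\log m$ as $m,\nu\to\infty$.*

### 4.3. Asymptotic properties

In the next theorem the design and the true model may change arbitrarily with $n$.

**Theorem 3.** *Let $X$ be of full rank and put $\delta=\sqrt\Delta/\sigma$.*

*(a) If $\delta\ge\sqrt{2\log g}+\sqrt{2\log N}+2x$ with $x>0$, then $T$ lies on the path of Algorithm 1 with probability at least $1-6e^{-x^2/2}$.*

*(b) Suppose that $n-p\to\infty$, $r_n\to\infty$ and, for some fixed $\epsilon>0$,*
$$r_n\ge2(1+\epsilon)\log g,\qquad \delta\ge(1+\epsilon)\sqrt{r_n}+\sqrt{2\log N}.$$
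*Then $\mathbb P(\widehat T(r_n)=T)\to1$.*

*(c) Consider the balanced one-way layout with $p\to\infty$ levels and two true groups. Let $0<\delta\le2\sqrt{\log p}-\epsilon$ for some fixed $\epsilon>0$. For every selection method, the smallest probability of choosing $T$, over the parameters with this value of $\delta$, tends to zero.*

Suppose that $p\to\infty$ and $\log g=o(\log p)$. Then we may take $r_n=o(\log p)$ in (b), and
$$\Delta\ge(4+\epsilon)\,\sigma^2\log p$$
suffices in every full rank design. By (c), no method can lower the constant 4 uniformly over designs. Part (c) is the familiar lower bound for exact recovery in Gaussian mixtures (Chen and Yang, 2021; Ndaoud, 2022). What is new is that it is attained for all designs, without conditions on group sizes, level counts or correlations.

For comparison, consider one factor with at least $n_0$ observations per level and distinct effects at least $d_0$ apart. Nowakowski et al. (2021) list sufficient conditions of the form $n_0d_0^2/\sigma^2\ge A\log p$. They report $A=128$ for their method, $A=420$ for that of Stokell et al. (2021) and $A=32$ for DMR. Theorem 3 gives any $A>8$ when $\log g=o(\log p)$, which is optimal, and $A=24$ without this restriction.

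**Example 1 continued.** Algorithm 1 is consistent if $n-p\to\infty$, $r_n\to\infty$ and $r_n=o(\Delta/\sigma^2)$. The number of levels plays no role. The theorem of Maj-Kańska et al. (2015), which concerns selection by an information criterion, requires $m=o(\Delta)$.

For $b<1$, the path contains $T$ only if the factor is fully merged before the continuous regressor is deleted. By Theorem 2, this has probability tending to zero when $m\to\infty$ and $\Delta/\sigma^2=o(\log m)$. In that range no rule for choosing a model from the path can be consistent.

## 5. Numerical illustration

Evaluating (2) gives $K(1.96)<3$ and $K(2.35)\,\alpha(2.35)<0.048$. Table 1 compares the resulting critical value with those given by union bounds. All entries come from formulas, not from simulation.

**Table 1.** Critical values for $|t|$ that keep $m$ equal levels together with probability at least 95% in any design, for known $\sigma$. The first two rows are rounded.

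| Bound | $m=5$ | $m=25$ | $m=100$ | $m=1000$ |
|---|---|---|---|---|
| Union over all pairs | 2.8 | 3.8 | 4.4 | 5.3 |
| Union over $m-1$ ranks | 2.5 | 3.1 | 3.5 | 4.1 |
| Theorem 1(a) | 2.35 | 2.35 | 2.35 | 2.35 |

## 6. Discussion

The original consistency theorem for DMR treats all linkages in (1) alike. They differ when a factor has many levels. Under single linkage the multiplicity is the number of true groups, while under the others the sizes of the groups also matter. The reason is chaining: equal levels are joined through intermediate ones. Chaining can also join unequal levels, which is why Theorem 3 requires every false constraint to be detectable.

The results assume Gaussian errors and $p<n$, whereas several of the penalized methods cited above allow $p>n$. We make no new claim about selection by BIC. The constants $\tau_*$ and $\nu_*$ given by our proof are far too large for practical use, so applications should rely on Theorem 1(a). We do not know whether the sharp bound (b) already holds at the 5% level.

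## Appendix A. Proof of Theorem 1

Let $X=QR$ be the QR decomposition and put $Z=Q^T\varepsilon/\sigma\sim\mathcal N(0,I_p)$. For $i\in C$, let $x_i$ be the row of $R^{-1}$ belonging to level $i$, with $x_i=0$ for the reference level. These points are affinely independent. Put
$$Y_i=\langle x_i,Z\rangle,\qquad d_{ij}=\|x_i-x_j\|.$$
Since the true effects are equal, $t_{ij}=(Y_i-Y_j)/(Sd_{ij})$, where $S$ is independent of $Z$.

Let $G_\tau$ be the graph on $C$ that joins $i$ and $j$ when $|Y_i-Y_j|\le\tau d_{ij}$. Let $F(\tau)$ be the probability that $G_\tau$ is disconnected. Then
$$\mathbb P(H_C>\tau^2)=\mathbb E F(\tau S),\qquad \alpha_\nu(\tau)=\mathbb E\,\alpha(\tau S). \tag{3}$$

### A.1. The order defined by significant differences

Write $i\succ j$ if $Y_i-Y_j>\tau d_{ij}$. For sets, $A\succ B$ means that $i\succ j$ for all $i\in A$ and $j\in B$. By the triangle inequality $\succ$ is transitive, and $G_\tau$ joins exactly the incomparable pairs. The following property of incomparability graphs is standard.

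**Lemma 1.** *If $B$ induces a connected subgraph and $k\notin B$ has no neighbour in $B$, then $k\succ B$ or $B\succ k$. The components of $G_\tau$ are linearly ordered by $\succ$.*

*Proof.* Divide $B$ into the elements above $k$ and those below $k$. By transitivity no edge joins the two parts, so one of them is empty.

Now let $B$ and $B'$ be different components. Each element of $B'$ is above $B$ or below $B$. Again no edge joins the two kinds, so only one kind occurs. ∎

### A.2. Records with a margin

For $k\ge2$ let
$$z_k=\bar\Phi^{-1}(1/k)\ge0,\qquad q_k(\tau)=\bar\Phi(\tau+z_k),\qquad \Psi(\tau)=2\sum_{k\ge2}q_k(\tau).$$

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that if $U$ contains all points within distance $\tau$ of a Borel set $V$, then
$$\mathbb P(Z\in U)\ge\Phi\big(\Phi^{-1}(\mathbb P(Z\in V))+\tau\big).$$
The numbering in the next lemma is in the spirit of backwards analysis in computational geometry (Seidel, 1993).

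**Lemma 2.** *Let $J\subseteq C$ and $Y_i'=\mu_i+\langle w_i,Z\rangle$ for $i\in J$, where $\|w_i-w_j\|\le d_{ij}$. There is a nonrandom numbering $1,\dots,|J|$ of $J$ such that, for every $k\ge2$,*
$$\mathbb P\big(Y'_k-Y'_j>\tau d_{kj}\ \text{for all } j<k\big)\le q_k(\tau).$$

*Proof.* Assign the numbers in decreasing order. Suppose that $k$ elements remain. The $k$ events "$Y_i'$ is strictly larger than all other remaining variables" are disjoint. So one of them, say $\{Z\in U\}$, has probability at most $1/k$. Give the corresponding element the number $k$.

Let $\{Z\in V\}$ be the event in the statement. Moving $Z$ by at most $\tau$ changes $Y_k'-Y_j'$ by at most $\tau d_{kj}$. Hence $U$ contains all points within distance $\tau$ of $V$, and the isoperimetric inequality gives
$$\mathbb P(Z\in V)\le\Phi\big(\Phi^{-1}(1/k)-\tau\big)=q_k(\tau).\qquad∎$$

**Lemma 3.** *For $\tau>0$ we have $\Psi(\tau)\le K(\tau)\alpha(\tau)$ and $\Psi(\tau)\le3\tau^{-2}$. The function $K$ decreases to 1.*

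*Proof.* We have $q_k(\tau)=\int_{z_k}^\infty\phi(\tau+z)\,dz$. For $z>0$, the number of $k\ge2$ with $z_k<z$ is at most $1/\bar\Phi(z)-1$. Therefore
$$\frac{\Psi(\tau)}2\le e^{-\tau^2/2}\int_0^\infty e^{-\tau z}\frac{\phi(z)}{\bar\Phi(z)}\,dz-\bar\Phi(\tau).$$
The function $\phi(z)/\bar\Phi(z)-z$ is the mean excess function of the normal law, which is decreasing by log-concavity. For $z\ge0$ it is thus at most $\sqrt{2/\pi}$. Hence
$$\Psi(\tau)\le2e^{-\tau^2/2}\Big(\frac1{\tau^2}+\frac{\sqrt{2/\pi}}{\tau}\Big)-\alpha(\tau)=K(\tau)\alpha(\tau).$$
The second bound follows because $\sqrt{2/\pi}\,\tau e^{-\tau^2/2}<1/2$. Finally,
$$\frac{\tau\bar\Phi(\tau)}{\phi(\tau)}=\int_0^\infty e^{-s-s^2/(2\tau^2)}\,ds$$
increases to 1, which proves the claim about $K$. ∎

**Proof of Theorem 1a.** Number $C$ as in Lemma 2, applied to the variables $Y_i$. If $G_\tau$ is disconnected, take the smallest $k$ for which $\{1,\dots,k\}$ induces a disconnected subgraph. By Lemma 1, $k$ is above all its predecessors or below all of them. The two events have the same probability, since $Z$ and $-Z$ have the same law. Thus
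$$F(\tau)\le\Psi(\tau)\le K(\tau)\alpha(\tau).$$
For $\tau\ge1.28$ we have $K(\tau)\le K(1.28)<4.5$. For $\tau\le1.28$ we have $5\alpha(\tau)>1$. So $F\le5\alpha$ everywhere, and (3) completes the proof. ∎

### A.3. Comparison with a single test

For $m=2$ we have $F=\alpha$, so assume $m\ge3$. Choose $a,a'\in C$ with the largest distance $d_{aa'}$. Translating and rescaling the points does not change $G_\tau$. We may therefore assume that $x_{a'}=0$ and that $x_a=u$ is a unit vector.

Put $W=\langle u,Z\rangle=Y_a-Y_{a'}$. For $i\ne a,a'$ write
$$x_i=s_iu+v_i,\quad v_i\perp u,\qquad \eta_i=\|v_i\|,\qquad \rho_i=\min(d_{ia},d_{ia'}),\qquad \xi_i=\langle v_i,Z\rangle/\eta_i .$$
All distances are at most 1, so $0\le s_i\le1$ and $0<\eta_i\le\rho_i\le1$. Each $\xi_i$ is standard normal and independent of $W$. We measure the departure of the points from a line by
$$\lambda=\max_{i\ne a,a'}\ \eta_i^3/\rho_i^2>0 .$$

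Since $\mathbb P(|W|>\tau)=\alpha(\tau)$, we have
$$F(\tau)-\alpha(\tau)=\Gamma(\tau)-\Lambda(\tau), \tag{4}$$
where
$$\Gamma(\tau)=\mathbb P(G_\tau\text{ disconnected},\ |W|\le\tau),\qquad \Lambda(\tau)=\mathbb P(G_\tau\text{ connected},\ |W|>\tau).$$
We shall bound $\Lambda$ from below and $\Gamma$ from above, both in proportion to $\lambda$.

Let $O^+$ be the event that some nonempty $A\subseteq C\setminus\{a,a'\}$ satisfies $A\succ C\setminus A$. Define $O^-$ in the same way with the order reversed. Suppose that $G_\tau$ is disconnected and that $a$ and $a'$ lie in one component. By Lemma 1, the top or the bottom component contains neither of them, so $O^+\cup O^-$ occurs.

**Lemma 4.** *Let $\mathbb P'$ be either $\mathbb P$ or the conditional law given the projection of $Z$ on a fixed subspace. If $\mathbb P'(i\succ a,\ i\succ a')\le\kappa$ for all $i\ne a,a'$, then*
$$\mathbb P'(O^+)\le\kappa+\sum_{k\ge2}\min\{q_k(\tau),\kappa\}.$$
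*The same statement holds for $O^-$ with the order reversed.*

*Proof.* Under $\mathbb P'$ the variables $Y_i$ have the form required in Lemma 2, because orthogonal projections do not increase distances. Number $C\setminus\{a,a'\}$ accordingly. On $O^+$, the element of $A$ with the smallest number is above all its predecessors and above $a$ and $a'$. Sum over the possible values of this number. For $O^-$, replace $Y$ by $-Y$. ∎

**Lemma 5.** *For $\tau\ge3$ we have $\Lambda(\tau)\ge\lambda\phi(\tau)/(50\tau)$.*

*Proof.* Let $c$ attain the maximum defining $\lambda$, and drop the subscript from $s_c,\eta_c,\rho_c,\xi_c$. Exchanging $a$ and $a'$ if necessary, assume that $\rho=d_{ca'}=\sqrt{s^2+\eta^2}$. Put $\theta=\eta/\rho\le1$. Then
$$\lambda=\eta\theta^2,\qquad \rho-s=\frac{\eta^2}{\rho+s}\ge\frac{\eta\theta}2.$$
Consider the event
$$E=\{\tau<W<\tau+\eta\theta/\tau,\ \ \theta/2<\xi<\theta\}.$$
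Its probability satisfies
$$\mathbb P(E)\ge\frac{\eta\theta}{\tau}\,\phi(\tau+1/\tau)\cdot\frac\theta2\,\phi(1)\ge\frac{e^{-19/18}\phi(1)}2\cdot\frac{\lambda\phi(\tau)}\tau\ge\frac{\lambda\phi(\tau)}{25\tau}.$$

On $E$ the level $c$ is adjacent to $a'$, because
$$0\le Y_c=sW+\eta\xi\le s\tau+\eta\theta(1+1/\tau)\le s\tau+\tau\eta\theta/2\le\tau\rho .$$
It is also adjacent to $a$, because $Y_c\le\tau<W$ and
$$W-Y_c=(1-s)W-\eta\xi\le(1-s)\tau+\eta\theta/\tau-\eta\theta/2\le\tau d_{ca}.$$
So on $E$ the levels $a$ and $a'$ lie in one component.

Now condition on a value of $(W,\xi)$ for which $E$ holds. For $i\ne a,a'$,
$$Y_i-Y_a=-(1-s_i)W+\langle v_i,Z\rangle,\qquad Y_{a'}-Y_i=-s_iW-\langle v_i,Z\rangle .$$
Since $W>0$ and $|\xi|\le1$, each difference has conditional mean at most $\eta_i$ and conditional standard deviation at most $\eta_i$. As $\eta_i\le\rho_i$, each of the events $i\succ a$ and $a'\succ i$ has conditional probability at most $\bar\Phi(\tau-1)$.

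By Lemmas 3 and 4, the conditional probability of $O^+\cup O^-$ is at most
$$2\bar\Phi(\tau-1)+\Psi(\tau)\le2\bar\Phi(2)+1/3<1/2.$$
Hence $\Lambda(\tau)\ge\mathbb P(E)/2$. ∎

**Lemma 6.** *For every $\tau>0$,*
$$\Gamma(\tau)\le4\bar\Phi(2\tau/\sqrt3)+(K(\tau)-1)\alpha(\tau). \tag{5}$$
*If $\lambda\le2^{-10}$, then also*
$$\Gamma(\tau)\le3\cdot10^5\,\lambda\,\phi(\tau)\,\tau^{-7}. \tag{6}$$

*Proof.* If $|W|\le\tau$, then $a$ and $a'$ are adjacent. By symmetry, $\Gamma(\tau)\le2\,\mathbb P(O^+,\ |W|\le\tau)$.

In the triangle $x_i,x_a,x_{a'}$, the angle at $x_i$ is opposite a longest side, so it is at least $\pi/3$. The sum of the unit vectors $(x_i-x_a)/d_{ia}$ and $(x_i-x_{a'})/d_{ia'}$ therefore has norm at most $\sqrt3$. If $i\succ a$ and $i\succ a'$, the inner product of this sum with $Z$ exceeds $2\tau$. So Lemma 4 applies with $\kappa=\bar\Phi(2\tau/\sqrt3)$ and gives
$$\Gamma(\tau)\le4\kappa+2\sum_{k\ge3}q_k(\tau)=4\kappa+\Psi(\tau)-\alpha(\tau).$$
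By Lemma 3 this proves (5).

To prove (6), condition on $W=w$ with $|w|\le\tau$, and put $\omega=\tau-|w|$. The relations $i\succ a$ and $i\succ a'$ read
$$\eta_i\xi_i>\tau d_{ia}+(1-s_i)w,\qquad \eta_i\xi_i>\tau d_{ia'}-s_iw .$$
One of $(1-s_i)w$ and $-s_iw$ is nonnegative, so these imply $\xi_i>\tau\rho_i/\eta_i\ge\tau$. Adding them, and using $d_{ia}+d_{ia'}\ge1$ and $|1-2s_i|\le1$, gives $\xi_i>\omega/(2\eta_i)$. Consequently
$$\xi_i^3>\Big(\frac{\tau\rho_i}{\eta_i}\Big)^2\frac{\omega}{2\eta_i}\ge\zeta^3,\qquad\text{where }\ \zeta=\Big(\frac{\tau^2\omega}{2\lambda}\Big)^{1/3}.$$
Thus Lemma 4 applies with $\kappa=\bar\Phi(\max\{\tau,\zeta\})$.

Let $M_k=\max\{\tau+z_k,\zeta\}$. Then $\min\{q_k(\tau),\kappa\}=\bar\Phi(M_k)$ and $\kappa=\bar\Phi(M_2)$. Moreover, $M_k-\tau/2$ is at least $\tau/2+z_k$ and at least $\zeta/2$. The inequality $\bar\Phi(x+t)\le e^{-xt}\bar\Phi(x)$ for $t\ge0$, used with $x=M_k-\tau/2$ and $t=\tau/2$, yields
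$$\bar\Phi(M_k)\le e^{-\tau\zeta/4}q_k(\tau/2).$$
By Lemmas 3 and 4,
$$\mathbb P(O^+\mid W=w)\le2\sum_{k\ge2}\bar\Phi(M_k)\le\Psi(\tau/2)\,e^{-\tau\zeta/4}\le12\,\tau^{-2}e^{-\tau\zeta/4}.$$

Since $\omega\le\tau$ and $2\lambda\le8^{-3}$, we have $\zeta\ge8\omega$. Hence $\phi(w)\le\phi(\tau)e^{\tau\omega}\le\phi(\tau)e^{\tau\zeta/8}$. Integrate over both signs of $w$, using $d\omega=6\lambda\tau^{-2}\zeta^2\,d\zeta$:
$$\Gamma(\tau)\le\frac{48\,\phi(\tau)}{\tau^2}\cdot\frac{6\lambda}{\tau^2}\int_0^\infty\zeta^2e^{-\tau\zeta/8}\,d\zeta=294912\,\lambda\,\phi(\tau)\,\tau^{-7}.\qquad∎$$

**Proof of Theorem 1b.** Equality holds for $m=2$, so let $m\ge3$. The right side of (5) does not depend on the design and is $o(\phi(\tau)/\tau)$ as $\tau\to\infty$. Choose an absolute constant $\tau_0\ge3$ such that, for $\tau\ge\tau_0$, this right side is at most $2^{-10}\phi(\tau)/(100\tau)$ and $3\cdot10^5\tau^{-6}\le1/100$.

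Use (5) if $\lambda>2^{-10}$, and (6) otherwise. In both cases $\Gamma(\tau)\le\lambda\phi(\tau)/(100\tau)$ for $\tau\ge\tau_0$. By (4) and Lemma 5,
$$F(\tau)-\alpha(\tau)\le-\frac{\lambda\phi(\tau)}{100\tau}<0\qquad(\tau\ge\tau_0). \tag{7}$$
This settles the case $\nu=\infty$.

There is also an absolute constant $K_1$ such that
$$F(\tau)-\alpha(\tau)\le K_1\lambda\tau^{-7}\qquad(0<\tau\le\tau_0). \tag{8}$$
For $\lambda\le2^{-10}$ this follows from (6). Otherwise it follows from $F\le1\le2^{10}\lambda$.

For finite $\nu$, the density of $\tau S$ is proportional to $s^{\nu-1}e^{-\nu s^2/(2\tau^2)}$. By (3), the difference $\mathbb P(H_C>\tau^2)-\alpha_\nu(\tau)$ has the sign of
$$I=\int_0^\infty\big(F(s)-\alpha(s)\big)\,s^{\nu-1}e^{-\nu s^2/(2\tau^2)}\,ds .$$
Let $\nu\ge8$ and $\tau\ge\tau_*:=3\tau_0$. Apply (8) on $(0,\tau_0)$ and (7) on $(2\tau_0,3\tau_0)$. On the rest of the half-line the integrand is negative by (7). This gives
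$$\frac I\lambda\le K_1\tau_0^{\nu-7}-\frac{\phi(3\tau_0)}{100}\,\tau_0\,(2\tau_0)^{\nu-2}e^{-\nu/2}.$$
Since $2e^{-1/2}>1$, the right side is negative for all $\nu$ above an absolute constant $\nu_*$. ∎

## Appendix B. Proof of Theorem 2

Under the assumption of the theorem, the $t_{ij}^2$ are squared distances between points on a line, and the points are almost surely distinct. We identify the levels with these points. We write $A<B$ if every point of $A$ lies to the left of every point of $B$.

### B.1. Dissimilarities as averages

**Lemma 7.** *All clusters are intervals of consecutive points. Each cluster $A$ carries probability measures $L_A$ and $R_A$ such that, for clusters $A<B$ present at the same step,*
$$d(A,B)=D(A,B):=\iint(x'-x)^2\,dR_A(x)\,dL_B(x').$$
*For a singleton both measures are the point mass. When $A<B$ are merged,*
$$L_{A\cup B}=bL_A+(1-b)L_B,\qquad R_{A\cup B}=(1-b)R_A+bR_B .$$

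*Proof.* We use induction on the steps. If $A<B<C$, then $D(A,C)$ exceeds both $D(A,B)$ and $D(B,C)$. So a closest pair of clusters is adjacent. The same inequalities identify the minimum and the maximum in (1), which then gives the stated recursion. ∎

The formula for $D$ makes sense for any two nodes $A<B$ of the dendrogram. Suppose that both are unions of clusters present just before a merge of height $h$. Then $D(A,B)$ is an average of dissimilarities between those clusters, so
$$D(A,B)\ge h. \tag{9}$$
In particular, the cutting heights do not decrease.

### B.2. Growth of the heights

**Proof of Theorem 2.** Let $A_1\subset\dots\subset A_{l+1}$ be the nodes containing the leftmost point. Write $A_{k+1}=A_k\cup B_k$ and $h_k=D(A_k,B_k)$. The last cutting height is $h_l$.

We first show that the $h_k$ grow geometrically. Let $k\le l-2$. For $x_1<x_2<x_3<x_4$ we have $(x_4-x_1)^2\ge(x_2-x_1)^2+(x_4-x_3)^2$. Integrate this against $R_{A_k}\otimes L_{B_k}\otimes R_{B_{k+1}}\otimes L_{B_{k+2}}$ and use (9):
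$$D(A_k,B_{k+2})\ge D(A_k,B_k)+D(B_{k+1},B_{k+2})\ge2h_k .$$
By Lemma 7 and (9),
$$\begin{aligned}h_{k+2}&=(1-b)^2D(A_k,B_{k+2})+b(1-b)D(B_k,B_{k+2})+bD(B_{k+1},B_{k+2})\\&\ge\big(1+(1-b)^2\big)h_k .\end{aligned} \tag{10}$$

Next we show that, for $k<l$,
$$\max B_k-\max A_k\le2\sqrt{h_{k+1}/(1-b)}. \tag{11}$$
If $B_k$ is a singleton, the left side is at most $\sqrt{h_k}$. Otherwise $B_k$ was formed from two clusters $B'<B''$, and $L_{B_k}(B'')=R_{B_k}(B')=1-b$. Hence
$$h_k\ge(1-b)(\min B''-\max A_k)^2,$$
$$h_{k+1}\ge D(B_k,B_{k+1})\ge(1-b)(\max B_k-\max B')^2 .$$
The two lengths on the right add up to at least $\max B_k-\max A_k$. Since $h_k\le h_{k+1}$, this proves (11).

Summing (11) over $k<l$ and using (10) shows that $A_l$ has diameter at most $K_b\sqrt{h_l}$, where $K_b$ depends only on $b$. By reflection the same bound holds for $B_l$. The gap between these two clusters is at most $\sqrt{h_l}$. Therefore
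$$\max_{i,j}t_{ij}^2\le(2K_b+1)^2h_l,$$
which is the first claim.

If the factor has no effect, the variables $St_{ij}$ have the joint law of $(Z_i-Z_j)/\sqrt2$ with independent standard normal $Z_i$. The range of $Z_1,\dots,Z_m$ is $(2+o_P(1))\sqrt{2\log m}$, and $S\to1$ in probability. This gives the second claim. ∎

## Appendix C. Proof of Theorem 3

Let $0<\tau_1\le\tau_2\le\delta$. Consider the event on which:

1. every true group $C$ with at least two levels has $S^2H_C\le\tau_1^2$;
2. every continuous regressor with zero coefficient has $S|t|\le\tau_1$;
3. every false elementary constraint has $S|t|>\tau_2$.

On this event $\widehat T(r)=T$ whenever $\tau_1\le S\sqrt r\le\tau_2$.

For a false constraint, $St$ is normal with variance 1 and mean at least $\delta$ in absolute value. Apply Theorem 1a with $\nu=\infty$ and the bound $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. The event fails with probability at most
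$$5g\,e^{-\tau_1^2/2}+N e^{-(\delta-\tau_2)^2/2}. \tag{12}$$

**Proof of Theorem 3a.** Take $\tau_1=\tau_2=\sqrt{2\log g}+x$. Then (12) is at most $6e^{-x^2/2}$, and the model $\widehat T(\tau_1^2/S^2)$ lies on the path. ∎

**Proof of Theorem 3b.** Take
$$\tau_1^2=\frac{1+\epsilon/2}{1+\epsilon}\,r_n,\qquad \tau_2=(1+\epsilon/2)\sqrt{r_n}.$$
Since $S\to1$ in probability, we have $\tau_1\le S\sqrt{r_n}\le\tau_2$ with probability tending to 1. By the assumptions, (12) is at most
$$5\exp\Big(-\frac{\epsilon r_n}{4(1+\epsilon)}\Big)+\exp\Big(-\frac{\epsilon^2r_n}8\Big),$$
which tends to zero. ∎

**Proof of Theorem 3c.** We may assume that the method knows $\sigma$ and $\delta$. Let the level means, in units of their standard error, be $\sqrt2\,\delta\,\vartheta_i$, where $\vartheta$ is uniform on $\{0,1\}^p$. The standardized sample means are sufficient, and given $\vartheta$ they are independent with unit variance.

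The Bayes rule for recovering $\vartheta$ thresholds each sample mean at $\delta/\sqrt2$. It succeeds with probability $(1-\bar\Phi(\delta/\sqrt2))^p$. A partition into two groups determines $\vartheta$ up to exchanging 0 and 1, and the two constant vectors have prior probability $2^{1-p}$. So for some nonconstant $\vartheta$, the method selects $T$ with probability at most
$$\frac{2\big(1-\bar\Phi(\delta/\sqrt2)\big)^p}{1-2^{1-p}}.$$
This tends to zero, because $p\,\bar\Phi\big(\sqrt{2\log p}-\epsilon/\sqrt2\big)\to\infty$. ∎
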